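# Stochastic Methods in Finite-Sum Variational Inequalities: Smoothing, Metastability and Sharp Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant step-size Stochastic Gradient Descent Ascent (SGDA) and Stochastic Extragradient (SEG) are known to be geometrically ergodic on weakly quasi-strongly monotone variational inequalities. That result leaves the rate unspecified and requires noise with a density. We determine the rate to exponential order, for the finitely supported noise of data sampling. The mean dynamics may be cyclic or chaotic. Under a bracket condition that is generic for sums of three or more terms, we prove that for every small step-size $\gamma$, the mixing time, the relaxation time and the time to reach a small ball have the same exponential order. If the noise covariance is nondegenerate and the mean flow has finitely many recurrent classes, the mixing time of SGDA is $\exp((E+o(1))/\gamma)$ for an explicit relative-entropy barrier $E$, and likewise for SEG. Nondegenerate covariance alone does not give this formula. The main tool is a smoothing estimate, uniform in time and polynomial in $1/\gamma$, which replaces Doeblin's minorization condition.

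## 1 Introduction

Variational inequalities cover loss minimization, min-max optimization and equilibrium computation. In machine learning the operator is usually an average over data, and SGDA and SEG evaluate one term or one mini-batch at a time. With a constant step-size, their iterates form a Markov chain.

Vlatakis-Gkaragkounis, Giannou, Chen and Xie [1] proved geometric ergodicity, a law of large numbers and a central limit theorem for this chain under weak quasi-strong monotonicity. This condition constrains the operator only far from the solutions, so it allows several attractors, limit cycles and chaos.

Their theorem leaves two matters open. First, its rate is not identified, although forgetting the initialization is a main reason to use a constant step-size. Second, the noise must have a component with a positive density. Sampling from a data set has no such component, since the iterate takes finitely many values at each time. We ask how long the algorithm takes to forget its starting point when its only randomness is the choice of samples.

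**Our contributions.** We consider smooth finite sums that satisfy a generic bracket condition. The following results hold for all sufficiently small step-sizes.

- Sampling smooths test functions at a rate of order $\gamma^2$, with constants polynomial in $1/\gamma$, whatever the mean dynamics (Theorem 1).
- The ergodic stationary laws are aperiodic, and their supports are separated by a distance independent of $\gamma$. The limit theorems of [1] have counterparts from every starting point (Theorem 2).
- Mixing, relaxation and hitting times have the same exponential order (Theorem 3).
- With nondegenerate covariance and finitely many recurrent classes, this order is given by an explicit variational formula (Theorem 4).

**Our challenges.** Without a density, two runs generally cannot be made to coincide. Without contraction, runs that come close may separate exponentially fast. A perturbative comparison with a diffusion also fails, because its errors are polynomial in $\gamma$ while mixing can take exponentially long. Finally, one step stretches space by an amount of order $\gamma$, which is much larger than the noise variance $\gamma^2$.

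**Our techniques.** We follow the frequencies of a test function under the Markov operator. Commutators of update maps show that certain bands of frequencies are damped faster than the drift can fill them. From this we construct two Lyapunov functions, one of position and one of position and direction. They define a norm in which all high frequencies contract. At the remaining polynomial scale, we bring two runs together by explicit sample sequences.

### 1.1 Related work

**Constant step-size methods.** Dieuleveut, Durmus and Bach [2] use contraction under strong convexity. The non-convex and game-theoretic results in [1, 3, 4] assume a density component. The finite-sum ergodic theorems of [5] are stated for a method with added Gaussian noise. Shirokoff and Zaleski [6] treat finite sums of separable non-convex losses through order-preserving maps. Our Theorem 2 has the form of their decomposition, but no such order is available here.

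**Metastability.** The forest formula for $E$ and its derivation for hitting times follow Freidlin and Wentzell [7]. Azizian, Iutzeler, Malick and Mertikopoulos [8] applied that theory to stationary laws and hitting times of SGD. Our contribution is the passage from hitting to mixing for singular, non-reversible, non-contracting kernels. For lazy reversible finite chains, such a passage is due to Peres and Sousi and to Oliveira [9].

**Random diffeomorphisms.** DeWitt and Dolgopyat [10] prove an essential spectral gap on Sobolev spaces of small index for conservative systems that are coexpanding on average. The works [11, 12] develop the conservative and nearly conservative theory. Ben Ovadia [13] treats dissipative systems under an expansion hypothesis. We assume neither expansion nor near conservation of volume, and we need bounds that are quantitative as $\gamma\to0$.

We borrow several ideas. Lyapunov functions are used as pseudodifferential symbols in [14]; see also [10]. An $L^2$ gain from the absence of a common invariant measure appears in [15], and spectral estimates from commutators appear in [16]. Theorem 1(b) is a form of the asymptotic strong Feller property of [17].

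## 2 Problem setup

### 2.1 Variational inequalities

Given smooth operators $V_1,\dots,V_n:\mathbb R^d\to\mathbb R^d$ and probabilities $p_i>0$, the problem is to find a zero of
$$V=\sum_{i=1}^n p_iV_i .$$
Loss minimization has $V_i=\nabla\ell_i$. Saddle-point problems have $V_i=\mathbb J\nabla \ell_i$ with $\mathbb J=\mathrm{diag}(I,-I)$. Mini-batches are covered by treating batch averages as samples. We call $\dot x=-V(x)$ the *mean flow*.

### 2.2 Assumptions

The first assumption collects the stability, growth and variance conditions of [1].

**Assumption 1.** There are $x^*\in\mathbb R^d$, $\mu>0$ and $\lambda,\sigma\ge0$ such that, for all $x$ and $i$,
$$\langle V(x),x-x^*\rangle\ge\mu|x-x^*|^2-\lambda,\qquad |V_i(x)-V(x)|\le\sigma .$$
The operator $V$ has linear growth for SGDA and is Lipschitz for SEG.

Fix $R>0$ with $\mu R^2>\lambda+\sigma R$, and let $D$ be the closed ball of radius $R$ about $x^*$.

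The second assumption replaces the density. Write $[Y,Y']=\nabla Y\,Y'-\nabla Y'\,Y$. A *bracket of length $j$* is a field $[Y_1,[Y_2,\dots,[Y_{j-1},Y_j]]]$ in which each $Y_l$ is a difference of two sample operators. Let $\mathcal Z_r$ be the set of brackets of length $r\le j<2r$.

**Assumption 2.** There is $r\ge1$ such that, for every $x\in D$ and $\xi\neq0$, the vectors
$$\big(Z(x),\ \nabla Z(x)^\top\xi\big),\qquad Z\in\mathcal Z_r,$$
span $\mathbb R^{2d}$.

For $r=1$, this says that the sampled operator and its vector-Jacobian product have nondegenerate joint covariance. Larger $r$ allows far fewer samples than dimensions. Proposition 1 shows that the assumption is generic when $n\ge3$.

## 3 Algorithms

Let $i_t,j_t$ be independent samples from $p$, and fix $\alpha\in(0,1]$. The updates are
$$x_{t+1}=x_t-\gamma V_{i_t}(x_t),\tag{SGDA}$$
$$x_{t+1}=x_t-\alpha\gamma V_{i_t}\big(x_t-\gamma V_{j_t}(x_t)\big).\tag{SEG}$$
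We set $\alpha=1$ for SGDA. The proofs also cover the same-sample choice $j_t=i_t$. We write $P\phi(x)=\mathbb E_x\phi(x_1)$.

Assumptions 1 and 2 are in force unless stated otherwise. Every result holds for all $\gamma\in(0,\gamma_0)$, for some $\gamma_0>0$. Positive constants $c,C$ may depend on the problem, but not on $\gamma$ or $t$.

### 3.1 Confinement and three time scales

**Lemma 1.** Every update maps $D$ into itself. From any starting point, the iterates enter $D$ within a deterministic number of steps.

We therefore work on $D$. With $W_1$ the Wasserstein distance, put
$$\mathsf d(t)=\sup_{x,y\in D}W_1\big(P^t(x,\cdot),P^t(y,\cdot)\big).$$
We compare three quantities in $[1,\infty]$.

- The **mixing time** $t_{\rm mix}(\varepsilon)$ is the least $t\ge1$ from which $\mathsf d$ stays at most $\varepsilon$. We write $t_{\rm mix}=t_{\rm mix}(\gamma)$.
- The **relaxation time** is $t_{\rm rel}=1/(1-\rho_\gamma)$, where $\rho_\gamma=\limsup_t\mathsf d(t)^{1/t}$. This is the best geometric rate that holds uniformly over Lipschitz test functions.
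- The **hitting time** is $t_{\rm hit}(\delta)=\inf_{z\in D}\sup_{x\in D}\mathbb E_x\tau_{B(z,\delta)}$, where $\tau_O=\min\{t\ge1:x_t\in O\}$.

## 4 Main Results

**Informal Theorem.** *On a generic smooth finite sum, SGDA and SEG forget their starting point in the time needed to reach a common small ball, to exponential order. With nondegenerate covariance and finitely many recurrent classes, this time is $\exp((E+o(1))/(\alpha\gamma))$.*

**Proof Sketch.** Theorem 1 shows that runs at distance $\gamma^K$ have nearly the same law at all late times. Lemma 2 brings runs from a small fixed distance to distance $\gamma^K$, with a probability of small exponential order. Together they bound the spectral gap in terms of the hitting time. A gap alone does not control the mixing of a non-reversible chain. Here it does, because Theorem 1 leaves only polynomially many slow modes. Large deviations then give the hitting time.

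### 4.1 Smoothing & Steering

Let $s=d/2+\gamma^2$ and $\mathcal H=H^s(D)$. Since $s>d/2$, estimates in $\mathcal H$ control every starting point.

**Theorem 1.** There are $K,c>0$, independent of $\gamma$, such that the following hold for all $t\ge0$ and $\phi\in\mathcal H$.

(a) $\|P^t\phi\|_{\mathcal H}\le\gamma^{-K}\big(\|\phi\|_\infty+e^{-c\gamma^2t}\|\phi\|_{\mathcal H}\big)$.

(b) If $x,y\in D$ and $|x-y|\le\gamma^K$, then
$$|P^t\phi(x)-P^t\phi(y)|\le\gamma\|\phi\|_\infty+\gamma^{-K}e^{-c\gamma^2t}\|\phi\|_{\mathcal H}.$$

(c) On $\mathcal H$, the operator $P^t$ is within $\gamma^{-K}e^{-c\gamma^2t}$ of an operator of rank at most $t\gamma^{-K}$. In particular, the essential spectral radius of $P$ is at most $e^{-c\gamma^2}$.

**Lemma 2.** For each $\eta\in(0,1]$ there is $\delta_\eta>0$ with the following property for small $\gamma$. Any $x,y\in D$ with $|x-y|\le2\delta_\eta$ can be brought within distance $\gamma^K$ by two sample sequences of the same length, at most $\eta/\gamma$.

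### 4.2 Invariant Measures & Limit Theorems

**Theorem 2.** There are $m\le C$ stationary laws $\pi_1,\dots,\pi_m$, with supports at mutual distance at least $c$, and continuous functions $h_j\ge0$ on $D$ with $\sum_jh_j=1$, such that:

1. Every stationary law is a mixture of the $\pi_j$. The law of $x_t$ converges to $\sum_jh_j(x_0)\pi_j$ geometrically in $W_1$, uniformly over $x_0\in D$.
2. There is a random index $I$ with $\mathbb P(I=j)=h_j(x_0)$ such that, for every Lipschitz $\phi$,
$$\frac1T\sum_{t<T}\phi(x_t)\to\pi_I(\phi)\quad\text{almost surely}.$$
3. If $h_j(x_0)>0$, then conditionally on $I=j$,
$$T^{-1/2}\sum_{t<T}\big(\phi(x_t)-\pi_j(\phi)\big)\Rightarrow\mathcal N\big(0,\sigma_j^2(\phi)\big)$$
for some $\sigma_j^2(\phi)\ge0$.

### 4.3 Sharp Mixing Times

The next theorem makes no assumption on the limit sets of the mean flow.

**Theorem 3.** For every $\eta>0$, every sufficiently small $\delta>0$, and then all small $\gamma$,
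$$t_{\rm hit}(\delta)\le C_\delta\,t_{\rm mix},\qquad t_{\rm rel}\le e^{\eta/\gamma}\,t_{\rm hit}(\delta).$$
Moreover, for all $\varepsilon\in(0,1]$,
$$t_{\rm mix}(\varepsilon)\le\gamma^{-C}\,t_{\rm rel}\log(2t_{\rm rel}/\varepsilon).$$

To compute these times, consider the *controlled paths*
$$\dot x=-\sum_i\theta_i(u)V_i(x),$$
where $\theta(u)$ is a probability vector. The cost of a path is $\int\mathrm{KL}(\theta(u)\,\|\,p)\,du$. Let $Q(x,y)\in[0,\infty]$ be the infimum of the costs of paths from $x$ to $y$.

**Assumption 3.** The covariance of $V_i(x)$, for $i\sim p$, is positive definite on $D$. There are disjoint compact invariant sets $\mathcal K_1,\dots,\mathcal K_N$ of the mean flow whose union contains all its $\omega$-limit sets, and $Q=0$ on each $\mathcal K_i\times\mathcal K_i$.

The first part is automatic when $r=1$. The second is the usual finiteness condition of [7]. Given the first part, $Q$ vanishes on any $\omega$-limit set. The *classes* $\mathcal K_i$ may therefore be equilibria, cycles, or transitive chaotic sets.

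Let $Q_{ij}=Q(x,y)$ for any $x\in\mathcal K_i$ and $y\in\mathcal K_j$. For a nonempty set $I$ of indices, an *$I$-forest* is an acyclic graph on $\{1,\dots,N\}$ with one arrow out of each index outside $I$ and none out of $I$. Let $F(I)$ be the least total $Q$-cost of an $I$-forest. Define
$$E_i=\max_j\big[F(\{i\})-F(\{i,j\})\big],\qquad E=\min_iE_i,$$
with $E_i=\infty$ when $F(\{i\})=\infty$.

**Theorem 4.** Under Assumptions 1–3, both algorithms satisfy
$$\lim_{\gamma\to0}\alpha\gamma\log t_{\rm mix}=\lim_{\gamma\to0}\alpha\gamma\log\frac1{1-\rho_\gamma}=E .$$

## 5 Applications

### 5.1 Generic Min-Max Games

**Proposition 1.** Let $V_1,\dots,V_n$ be any smooth operators with $n\ge3$. Fix a ball $D$ and an invertible matrix $\mathbb J$. For almost every tuple of polynomials $q_i$ of degree at most $16d$ with $\sum p_iq_i=0$, the operators $V_i+\mathbb J\nabla q_i$ satisfy Assumption 2 with $r=8d$. If $n\ge4d$, they also satisfy it with $r=1$.

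The $q_i$ can be small and can be cut off outside $D$. They leave $V$ unchanged and preserve the min-max structure. Since Assumption 2 is an open condition, it holds on an open dense set of games with any given mean operator.

### 5.2 Uniqueness and Metastability

**Corollary 1.** Suppose that some point can be approached arbitrarily closely from every point of $D$ by controlled paths. Then the stationary law is unique and $t_{\rm mix}\le e^{C/\gamma}$.

The hypothesis holds, for example, if the flow of one sample operator has a globally attracting equilibrium.

**Corollary 2.** Let Assumption 3 hold. If every class reaches $\mathcal K_1$ at zero cost, then $t_{\rm mix}=e^{o(1/\gamma)}$. If every class reaches $\mathcal K_1$ or $\mathcal K_2$ at zero cost, then $E=\min(Q_{12},Q_{21})$.

### 5.3 Nondegenerate Covariance Is Not Enough

**Proposition 2.** There is a fixed problem in $\mathbb R^2$ that satisfies Assumptions 1 and 3 with $E=0$, but on which SGDA has $t_{\rm mix}\ge e^{c/\gamma}$ along a sequence $\gamma\to0$.

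Thus Theorem 4 fails if Assumption 2 is dropped.

## 6 Concluding remarks

For generic smooth finite sums, the exponential order of the mixing time is determined by how long the iterates take to reach a common region. Injected noise is not needed for this conclusion.

The threshold $\gamma_0$ and the polynomial exponents are not explicit, and they depend on the dimension. When $E=0$, we prove subexponential mixing but not polynomial mixing. Constraints, nonsmooth operators and random reshuffling are not covered.

## Appendix A. Background

Place $D$ in a large flat torus $\mathbb T$, and let $\mathbb S=\mathbb T\times S^{d-1}$. On either manifold, put $A=(1-\Delta)^{1/2}$ and $\|u\|_k=\|A^ku\|_{L^2}$. Then $\|u\|_\infty\le C\|u\|_d$ and $\|u\|_{-d}\le C\|u\|_{L^1}$. The space $\mathcal H$ carries the quotient norm from $H^s(\mathbb T)$. For maps and vector fields, $O(\cdot)$ is meant in every $C^k$ norm.

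We use the following standard results.

**(F1) Sobolev spaces.** On $\mathbb T$, Cauchy–Schwarz gives $\|u\|_\infty\le C\gamma^{-1}\|u\|_s$. Functions in $H^s$ are Hölder with exponent $\gamma^2$. There is a linear extension operator from $D$ to $\mathbb T$ that is bounded both in the supremum norm and in $H^s$, uniformly for $0\le s\le d$.

**(F2) Symbol calculus** [18, §18.1]. Principal symbols multiply under composition and are conjugated under adjoints. Conjugation by $u\mapsto u\circ f$ changes a principal symbol $b(x,\xi)$ to $b(f(x),\nabla f(x)^{-\top}\xi)$. Remainders have one order less. If $B$ has order zero and nonnegative principal symbol, the sharp Gårding inequality gives $\mathrm{Re}\langle Bu,u\rangle\ge-C\|u\|_{-1/2}^2$. All constants are polynomial in finitely many symbol seminorms, uniformly for $f$ near the identity in $C^\infty$.

**(F3) Determinants** [19, Ch. V]. If a Hilbert space operator $G$ has rank at most $k$, then $|\det(1-G)|\le(1+\|G\|)^k$. When $1-G$ is invertible, $\|(1-G)^{-1}\|\le(1+\|G\|)^k/|\det(1-G)|$.

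**(F4) Mogulskii's theorem** [20, Thm. 5.1.2]. Let $\theta(u)=e_{i_t}$ for $u\in[t\bar\gamma,(t+1)\bar\gamma)$. On bounded time intervals, $\int_0^\cdot\theta$ satisfies a large deviation principle in the uniform norm, with speed $1/\bar\gamma$ and good rate function $\int\mathrm{KL}(\theta\|p)$.

**(F5) Forest lemma** [7, Ch. 6, Lemma 3.4]. Let a Markov chain on a disjoint union $O_1\cup\dots\cup O_N$, $N\ge2$, move from each point of $O_k$ to $O_l$, $l\ne k$, with probability within a factor $a\ge1$ of $p_{kl}>0$. Let $\Sigma(I)$ be the sum over $I$-forests of the products of the $p_{kl}$. Then the worst-case mean entrance time into $O_i$ is within a factor $C_Na^{C_N}$ of $\max_{j\ne i}\Sigma(\{i,j\})/\Sigma(\{i\})$.

**(F6) Martingale central limit theorem** [21, Cor. 3.1]. Let $M_T$ be a martingale with bounded increments whose averaged conditional variances converge almost surely to $\varsigma^2$. Then $T^{-1/2}M_T$ converges stably to $\varsigma$ times an independent standard Gaussian.

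## Appendix B. Omitted Proofs of Section 3

**Proof of Lemma 1.** Take $x^*=0$ and write an update as $x-\alpha\gamma G(x)$. Then $|G(x)|\le C(1+|x|)$ and $|G(x)-V(x)|\le\sigma+C\gamma(1+|x|)$. Hence, for some fixed $R'<R$, we have $\langle G(x),x\rangle\ge c|x|^2$ whenever $|x|\ge R'$. At such points the update multiplies the norm by at most $1-c\gamma$. Every other point is mapped into the ball of radius $R'+C\gamma<R$. ∎

It is convenient to extend the chain to the torus.

**Lemma B.1.** There are a finite alphabet with probabilities $p_a>0$, fixed vector fields $X_a$, and diffeomorphisms $f_a=\mathrm{id}+\gamma X_a+O(\gamma^2)$ of $\mathbb T$ such that:

1. On $D$, applying a random $f_a$ is one step of the algorithm.
2. The differences $X_a-X_b$ satisfy Assumption 2 on all of $\mathbb T$.
3. No probability measure is invariant under the flows of all these differences.

*Proof.* Use the maps $\mathrm{id}-\alpha\gamma\chi G+\gamma W_l$. Here $\chi$ is a cutoff equal to one near $D$, and $W_l$ is drawn independently from a finite list of fields that vanish near $D$ and include zero. The differences include every $W_l$, and the spanning condition holds in a neighborhood of $D$.

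Near a point outside that neighborhood, include $W=\partial_1$ and polynomial fields $W'$ such that $\partial_1^{r-1}W'$ runs through a basis of the affine vector fields. Cut them off so that they vanish near $D$. Their brackets of length $r$ give the spanning condition near that point. By compactness, finitely many such fields suffice.

Include also a field with a linear sink outside $D$. A common invariant measure would have full support, by the Chow–Rashevskii theorem. But a measure invariant under the last flow gives no mass to a punctured neighborhood of the sink. ∎

In Appendix C, $\mathcal Z_q$ denotes brackets of the fields $X_a-X_b$, and $\mathbb E_a$ averages over the alphabet. For a word $w$, we write $f_w$ for the composition and $p_w$ for its probability.

## Appendix C. Omitted Proofs of Section 4

### C.1 Commutators and dissipation

Let $g=\mathrm{id}+u$ and $g'=\mathrm{id}+u'$, where $u=O(\tau^i)$, $u'=O(\tau^j)$ and $i,j\ge1$. Taylor expansion of $gg'-g'g=(u\circ g'-u)-(u'\circ g-u')$ gives
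$$(g'g)^{-1}gg'=\mathrm{id}+[u,u']+O(\tau^{i+j+1}).\tag{1}$$
If $g=\mathrm{id}+\gamma Y+O(\gamma^2)$ and $\tau=k\gamma\le1$, the discrete Grönwall inequality gives
$$g^k=\mathrm{id}+\tau Y+O(\tau^2).\tag{2}$$

**Lemma C.1.** For every multiple $q$ of $r$, the fields in $\mathcal Z_q$ span $\mathbb R^d$ at each point.

*Proof.* Let $\mathcal L_m$ be the span of the brackets with lengths in $[mr,m(2r-1)]$. The Jacobi identity gives $[\mathcal L_1,\mathcal L_m]\subset\mathcal L_{m+1}$.

Fix $x$ and $\xi\ne0$. There is $Y\in\mathcal L_1$ with $Y(x)=0$ and $\nabla Y(x)^\top\xi=\xi$. Then $\langle\xi,[Y,Z](x)\rangle=\langle\xi,Z(x)\rangle$ for every $Z$. By induction, $\xi$ does not annihilate $\mathcal L_m(x)$. ∎

A diffeomorphism $f$ of $\mathbb T$ lifts to $\mathbb S$ by
$$\hat f(x,\xi)=\Big(f(x),\ \frac{\nabla f(x)^{-\top}\xi}{|\nabla f(x)^{-\top}\xi|}\Big).$$
Lifting respects composition. A field $Z$ lifts to $(Z,-\mathrm{proj}_{\xi^\perp}\nabla Z^\top\xi)$, so the lifts of $\mathcal Z_r$ span every tangent space of $\mathbb S$.

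For a diffeomorphism $g$ of either manifold, let $U_gu=(\mathrm{Jac}\,g)^{1/2}\,u\circ g$. This operator is unitary on $L^2$. For a family $(g_a)$ and $M=\mathbb E_aU_{g_a}$,
$$\mathcal E(u):=\|u\|_0^2-\|Mu\|_0^2=\tfrac12\sum_{a,b}p_ap_b\|U_{g_a}u-U_{g_b}u\|_0^2 .$$

**Lemma C.2.** Let $(g_a)$ be $(f_a)$ or $(f_a^{-1})$ with $q$ a multiple of $r$, or let it be $(\hat f_a)$ with $q=r$. Put
$$\epsilon=\frac1{8q-4},\qquad\Lambda=\gamma^{\epsilon-q}.$$
If $u\in H^2$ and $\|u'-Mu\|_0\le C_1\gamma\|u\|_0$, then
$$\|u'\|_0^2\le(1-2\gamma)\|u\|_0^2+\gamma\langle\beta(A/\Lambda)u,u\rangle,\qquad \beta(y)=C(1+y^4)-c\gamma^{-2\epsilon}y^2,$$
with constants depending on $q$ and $C_1$.

*Proof.* By unitarity and the triangle inequality, a word $g$ of length $\ell$ in the maps $g_ag_b^{-1}$ satisfies $\|U_gu-u\|_0\le C\ell\sqrt{\mathcal E(u)}$.

Let $Z\in\mathcal Z_q$ have length $j$. Put $k=\lceil\gamma^{q/j-1}\rceil$ and $\tau=k\gamma$. Since $q\le j\le2q-1$, we have $\tau^j\asymp\gamma^q$ and $k\le2\gamma^{2\epsilon-1/2}$. By (1) and (2), an iterated commutator of the maps $(g_ag_b^{-1})^k$ is a word $g$ of length $O(k)$ with
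$$g=\mathrm{id}\pm\tau^jZ+O(\tau^{j+1}).$$
On $\mathbb S$, this holds in charts with $Z$ replaced by its lift. Taylor's formula now gives
$$\gamma^q\|Zu\|_0\le C\big(\gamma^{2\epsilon-1/2}\sqrt{\mathcal E(u)}+\gamma^q\|u\|_0+\gamma^q\tau\|u\|_1+\gamma^{2q}\|u\|_2\big).$$
Sum over $Z$, use the spanning property, and absorb the term containing $\tau$. Squaring and rearranging yields
$$\mathcal E(u)\ge c\gamma^{1-2\epsilon}\Lambda^{-2}\|u\|_1^2-C\gamma\big(\|u\|_0^2+\Lambda^{-4}\|u\|_2^2\big).$$
Finally, $\|u'\|_0^2\le(1+C\gamma)\|u\|_0^2-\mathcal E(u)$. ∎

### C.2 Two drift inequalities

Write $J_a=\mathrm{Jac}\,f_a$, $U_a=U_{f_a}$ and $M_0=\mathbb E_aU_a$.

**Lemma C.3.** There is $c_0>0$ with $\|M_0\|_{L^2\to L^2}\le1-c_0\gamma^2$.

*Proof.* Otherwise there are unit vectors $u$, along a sequence $\gamma\to0$, with $\|U_au-U_bu\|_0=o(\gamma)$ for all $a,b$. For smooth $\psi$,
$$o(\gamma)=\int\psi\,(|U_au|^2-|U_bu|^2)=-\gamma\int\big((X_a-X_b)\psi\big)|u|^2+O(\gamma^2).$$
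Any weak limit of $|u|^2dx$ then contradicts Lemma B.1(3). ∎

Define positive operators on $\mathbb T$ and $\mathbb S$, respectively, by
$$L_1u=\mathbb E_a\,U_a^{-1}u,\qquad L_2u=\mathbb E_a\big[J_a^{-1/2}\,|\nabla f_a^{-\top}\xi|^{-d}\;u\circ\hat f_a\big].$$

**Lemma C.4.** Let $\vartheta=1-c_0\gamma^2/4$. There are smooth functions $v_1,v_2\ge1/2$ with $L_iv_i\le\vartheta v_i$. Each of their $C^k$ norms is bounded by a power of $1/\gamma$.

*Proof.* Let $L$ be either operator.

*Step 1: contraction in a weak norm.* On $\mathbb T$, let $|u|_*=\|u\|_0$. On $\mathbb S$, let $|u|_*=\|\int|u(\cdot,\xi)|\,d\xi\|_{L^2(\mathbb T)}$. The map $\xi\mapsto B\xi/|B\xi|$ on the sphere has Jacobian $|\det B|\,|B\xi|^{-d}$. Therefore
$$\int|L_2u|\,d\xi\le M_0\Big(\int|u|\,d\xi\Big).$$
Also $L_1=M_0^*$. In both cases, Lemma C.3 and the Sobolev embeddings give
$$|Lu|_*\le(1-c_0\gamma^2)|u|_*,\qquad c\|u\|_{-d}\le|u|_*\le C\|u\|_\infty .$$

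*Step 2: a truncated iteration.* Take $q=r$ in Lemma C.2, with the family $(f_a^{-1})$ or $(\hat f_a)$. Let $\Pi_0$ be the spectral projection onto $A\le\Lambda$. Define
$$u_0=1,\qquad u_{t+1}=\Pi_0Lu_t,\qquad e_t=Lu_t-u_{t+1}.$$
Fix a large even integer $k$. The weights in $L$ are $1+O(\gamma)$, its maps are $\mathrm{id}+O(\gamma)$, and $A^k$ is a differential operator. Hence $\|A^kLu-MA^ku\|_0\le C\gamma\|u\|_k$, so Lemma C.2 applies to $A^ku_t$.

For $y\le1$, the function $\beta(y)$ is bounded above by a constant, and it is nonpositive unless $y\le C\gamma^\epsilon$. Put $m_t=|u_t|_*$ and $n_t=(\gamma^\epsilon\Lambda)^{-k-d}\|u_t\|_k$. We obtain
$$n_{t+1}^2\le(1-2\gamma)n_t^2+C\gamma m_t^2 .$$
If $k$ is large enough, then
$$\|e_t\|_\infty\le C\Lambda^{d-k}\|u_t\|_k\le C\gamma^{\epsilon k}\Lambda^{2d}n_t\le\gamma^5n_t .$$
Step 1 therefore gives
$$m_{t+1}\le(1-c_0\gamma^2)m_t+C\gamma^5n_t .$$
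Let $\vartheta_0=1-c_0\gamma^2/2$. The two recursions imply, by induction, that $m_t\le m_0\vartheta_0^t$ and $n_t\le B\vartheta_0^t$ for a large constant $B$.

*Step 3: positivity.* For real $z\ge\vartheta$, put $v^{(z)}=\sum_tz^{-t}u_t$. Then
$$Lv^{(z)}=z\,(v^{(z)}-1)+e^{(z)},\qquad\|e^{(z)}\|_\infty\le C\gamma^3 .$$
Since $L$ is positive, $v^{(z)}\ge0$ implies $v^{(z)}\ge1/2$. The function $v^{(z)}$ depends continuously on $z$ in the supremum norm and tends to $1$ as $z\to\infty$. Hence $v^{(z)}\ge1/2$ for all $z\ge\vartheta$.

Take $v=v^{(\vartheta)}$. The last display gives $Lv\le\vartheta v$. This function has frequencies at most $\Lambda$ and a polynomially bounded $H^k$ norm, which gives the derivative bounds. ∎

### C.3 Proof of Theorem 1

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.

**Lemma C.5.** There is $C_2$ such that, for every $\Lambda\ge\gamma^{-C_2}$, the operator $\Pi=\chi(A/\Lambda)$ satisfies
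$$\|(\Pi P)^t\|_{H^s\to H^s}\le\gamma^{-C_2}e^{-c\gamma^2t}.$$

*Proof.* We have $P^*=\mathbb E_aU_a^{-1}J_a^{-1/2}$. Put $T=A^{-s}P^*A^s$. Let $G_0$ be an operator of order zero with principal symbol $\sqrt{v_2(x,\xi/|\xi|)}$, and let $G=v_1^{-1/2}G_0$. By Lemma C.4, all symbol seminorms below are polynomial in $1/\gamma$.

Write
$$G_0T=\mathbb E_aU_a^{-1}B_a,\qquad B_a=U_aG_0A^{-s}U_a^{-1}J_a^{-1/2}A^s .$$
By (F2), $B_a$ has order zero. On $|\xi|=1$, its principal symbol is $J_a^{-1/2}|\nabla f_a^{-\top}\xi|^{-s}(v_2\circ\hat f_a)^{1/2}$.

Apply Cauchy–Schwarz pointwise with the weights $U_a^{-1}v_1$:
$$|G_0Tu|^2\le(L_1v_1)\;\mathbb E_a\frac{|U_a^{-1}B_au|^2}{U_a^{-1}v_1}.$$
Divide by $v_1$, integrate, and change variables. This gives
$$\|GTu\|_0^2\le\vartheta\,\mathbb E_a\int J_a^{1/2}v_1^{-1}|B_au|^2 .$$
Since $2s-d=2\gamma^2$ and $|\nabla f_a^{-\top}\xi|=1+O(\gamma)$, the principal symbol of $\mathbb E_aB_a^*J_a^{1/2}v_1^{-1}B_a$ is at most
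$$(1+C\gamma^3)\,\frac{L_2v_2}{v_1}\le\frac{v_2}{v_1}.$$
The right side is the principal symbol of $G^*G$.

Define $\mathcal N(u)^2=\|Gu\|_0^2+\|u\|_{-1/2}^2$. The sharp Gårding inequality and the boundedness of $T$ on $H^{-1/2}$ give
$$\mathcal N(Tu)^2\le\vartheta\,\mathcal N(u)^2+\gamma^{-C}\|u\|_{-1/2}^2 .$$
Since $v_2/v_1\ge\gamma^C$, Gårding's inequality also shows that $\mathcal N$ is equivalent to the $L^2$ norm with polynomial constants.

The symbol of $\Lambda\Pi$ is bounded in the class of order one, uniformly in $\Lambda$. Thus $\|[G,\Pi]\|\le\gamma^{-C}/\Lambda$. Also $\|\Pi u\|_{-1/2}^2\le2\Lambda^{-1}\|u\|_0^2$. For $C_2$ large, it follows that
$$\mathcal N(T\Pi u)^2\le(\vartheta+\gamma^{-C}/\Lambda)\,\mathcal N(u)^2\le(1-c\gamma^2)\,\mathcal N(u)^2 .$$
Iterate this bound and use $(T\Pi)^*=A^s\Pi PA^{-s}$. ∎

**Proof of Theorem 1.** By (F1), it suffices to work on $\mathbb T$. Choose a multiple $q$ of $r$ so large that $\Lambda=\gamma^{\epsilon-q}$ satisfies Lemma C.5. Put $\phi_t=P^t\phi$. We first show that little of $\phi_t$ remains at frequencies near $\Lambda$.

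Let $\varrho(y)=y+1/y$ and $\Omega=\varrho(A/\Lambda)^{-k}$, with $k$ a large fixed integer. We claim that
$$\|\Omega P\Omega^{-1}-M_0\|_{L^2\to L^2}\le C\gamma.\tag{3}$$
Since $|d\log\varrho/d\log y|\le1$, the Fourier multiplier $\omega$ of $\Omega$ satisfies
$$|\zeta|\,\big|\omega(\xi)/\omega(\zeta)-1\big|\le C(1+|\xi-\zeta|)^{k+1}.$$
Young's inequality then gives $\|\Omega X\Omega^{-1}-X\|\le C\gamma$ for any vector field $X=O(\gamma)$. Composition with $f_a$ is the time-one evolution generated by such fields, along the path $\mathrm{id}+\tau(f_a-\mathrm{id})$. Duhamel's formula and Grönwall's inequality give $\|\Omega P\Omega^{-1}-P\|\le C\gamma$. Since $\|P-M_0\|\le C\gamma$, this proves (3).

By (3), Lemma C.2 applies to $u=\Omega\phi_t$ and $u'=\Omega\phi_{t+1}$. We have $\beta\le C\varrho^4$, and $\beta\le0$ unless $\varrho\ge c\gamma^{-\epsilon}$. Hence $\beta\varrho^{-2k}\le C\gamma^{\epsilon(2k-4)}$. Using $\|\phi_t\|_0\le C\|\phi\|_\infty$ and iterating, we get
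$$\|\Omega\phi_t\|_0\le C\big(e^{-\gamma t}+\gamma^{\epsilon(k-2)}\big)\|\phi\|_\infty .$$

The high frequencies satisfy $\Pi\phi_{t+1}=\Pi P(\Pi\phi_t)+\Pi P(1-\Pi)\phi_t$, where
$$\|\Pi P(1-\Pi)\phi_t\|_s\le C\Lambda^{s-k}\|(1-\Pi)\phi_t\|_k\le C\Lambda^s\|\Omega\phi_t\|_0 .$$
Sum this recursion using Lemma C.5. For $k$ large,
$$\|\Pi\phi_t\|_s\le\gamma^3\|\phi\|_\infty+\gamma^{-C}e^{-c\gamma^2t}\|\phi\|_s .$$
The remaining part $(1-\Pi)\phi_t$ has frequencies at most $\Lambda$. Its $H^s$ norm and its Lipschitz constant are therefore at most $C\Lambda^{d+1}\|\phi\|_\infty$. With (F1), this proves (a) and (b) for large $K$.

Finally, $P^t-(\Pi P)^t$ has rank at most $t\,\mathrm{rank}(1-\Pi)\le Ct\Lambda^d$. Lemma C.5 gives (c). ∎

### C.4 Proof of Lemma 2

The commutators in (1) use inverse maps, which the algorithm cannot apply. We first replace each by a pair of positive words.

Choose a multiple $q>K$ of $r$, and let $Z\in\mathcal Z_q$ have length $j$. Let $\mathbb F$ be the free group on the alphabet, with lower central series $(\mathbb F_i)$. Let $c_Z$ be the iterated commutator of elements $ab^{-1}$ that corresponds to $Z$. Let $S$ be the monoid of positive words in $\mathbb F/\mathbb F_{j+1}$.

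This quotient is finitely generated and nilpotent, so it has polynomial growth. For $u,v\in S$, two distinct words of equal length in $u,v$ must therefore coincide. Cancelling their common suffix gives $Su\cap Sv\ne\emptyset$. It follows that $S^{-1}S$ is a subgroup, and hence the whole group. Thus $w=w'c_Z$ modulo $\mathbb F_{j+1}$ for some positive words $w,w'$. They have equal length, because $c_Z$ has exponent sum zero.

Substitute $f_a^k$ for each letter $a$, and put $\tau=k\gamma$. By (1) and (2), each fixed element of $\mathbb F_{j+1}$ becomes $\mathrm{id}+O(\tau^{j+1})$. The maps $g,g'$ obtained from $w,w'$ therefore satisfy
$$g(x)-g'(y)=x-y+\tau^jZ(x)+O\big(\tau^{j+1}+\tau|x-y|\big).$$

Let $\delta=|x-y|>\gamma^K$ be small. By Lemma C.1 and compactness, we can choose $Z$ with $\langle Z(x),x-y\rangle\le-c\delta$, exchanging $g$ and $g'$ if necessary. For a small constant $c_1$, choose $k$ with $\tau^j\in[2^{-j}c_1\delta,c_1\delta]$. This is possible because $j>K$.

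The distance then falls to at most $(1-c)\delta$, using at most $C\delta^{1/(2q)}/\gamma$ steps. Repeat until it is at most $\gamma^K$. The lengths are bounded by a geometric series, whose sum is at most $\eta/\gamma$ if $\delta_\eta$ is small. ∎

### C.5 Eigenvalues near the unit circle

Fix $\eta\in(0,1]$, and put
$$\ell=\lfloor\eta/\gamma\rfloor,\qquad\Gamma=(\min_ap_a)^{-\ell}\le e^{C\eta/\gamma},\qquad t_0=\lceil\gamma^{-3}\rceil .$$
Let $h\in\mathcal H$ satisfy $Ph=zh$ and $\|h\|_\infty=1$. Then $|z|\le1$. If $|z|\ge1-\gamma^4$, Theorem 1(a) at time $t_0$ gives $\|h\|_{\mathcal H}\le4\gamma^{-K}$. Part (b) then gives
$$|h(x)-h(y)|\le3\gamma\qquad\text{whenever }|x-y|\le\gamma^K.\tag{4}$$

**Lemma C.6.** Every eigenvalue of $P$ on $\mathcal H$ satisfies $|1-z|\le\gamma^{-6}\Gamma\,(1-|z|)$.

*Proof.* Put $\varepsilon=1-|z|$. We may assume $\varepsilon\le2\gamma^6/\Gamma$, since otherwise the bound is trivial. Let $\omega=z/|z|$, and normalize $h$ so that $h(x_0)=1=\|h\|_\infty$. For the chain started at $x_0$,
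$$\mathbb E|h(x_t)-\omega^t|^2\le2(1-|z|^t)\le2\varepsilon t .$$

Let $T\ge1$ be any integer with $\varepsilon T\le\gamma^4/\Gamma$. For $t\le T$, sum this bound over the times $t,\dots,t+\ell+1$. The total is at most $C\gamma^3/\Gamma$. Every word of length at most $\ell+1$ has $p_w\ge c/\Gamma$. Hence some value $y_t$ of $x_t$ satisfies
$$|h(f_wy_t)-\omega^{t+|w|}|\le\gamma\qquad\text{for all }|w|\le\ell+1 .$$

Apply Lemma 2 and (4) to the points $y_0$ and $f_ay_0$. This gives $|\omega-1|\le5\gamma$. In the same way, $|\omega^t-\omega^{t'}|\le5\gamma$ whenever $|y_t-y_{t'}|\le2\delta_\eta$.

Cover $D$ by $C_\eta$ balls of radius $\delta_\eta$. The arc traced by $1,\omega,\dots,\omega^T$ is then covered by $C_\eta$ arcs of length $C\gamma$. For small $\gamma$, this forces $T|\arg z|\le1$. Take the largest admissible $T$, or let $T\to\infty$ if $\varepsilon=0$. ∎

### C.6 Proof of Theorem 2

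By Theorem 1, $P$ is power bounded and quasi-compact on $\mathcal H$. By Lemma C.6, its only eigenvalue of modulus one is $1$. Thus $P^t$ converges geometrically to a projection $P^\infty$ of finite rank.

By mollification, the convergence is also geometric in the supremum norm for Lipschitz functions. By density, $P^\infty$ extends to a Markov projection on $C(D)$ with the same range.

*Decomposition.* Call a nonempty compact set minimal if it is mapped into itself by every $f_a$ and no smaller one is. The set on which a continuous solution of $Ph=h$ attains its maximum is invariant. Consequently, such a solution is constant on each minimal set, and it is zero if it vanishes on all of them.

For $x$ in a minimal set $S_j$, the law $P^\infty(x,\cdot)$ is therefore a single stationary law $\pi_j$ supported on $S_j$. Distinct minimal sets are disjoint, so the finite rank of $P^\infty$ makes their number finite. Applying $P^\infty$ to bump functions gives solutions $h_j\ge0$ equal to $\mathbf 1_{i=j}$ on $S_i$. The maximum principle gives
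$$P^\infty\phi=\sum_j\pi_j(\phi)\,h_j,$$
which proves part 1.

If two minimal sets were within distance $2\delta_1$, Lemma 2 would produce points of them within $\gamma^K$. This contradicts (4) for $h_j$. The separation and the bound $m\le C$ follow.

*Limit theorems.* The expected distance from $x_t$ to $\bigcup_jS_j$ decays geometrically. By Borel–Cantelli, the distance decays geometrically almost surely. Steps have size $O(\gamma)$, so the trajectory approaches a single set $S_I$. The bounded martingale $h_j(x_t)$ converges to $\mathbf 1_{I=j}$, which identifies the law of $I$.

For Lipschitz $\phi$, the function $\psi=\sum_t(P^t\phi-P^\infty\phi)$ is continuous and solves $\psi-P\psi=\phi-P^\infty\phi$. Since $P^\infty\phi$ is Hölder, the sum $\sum_t|P^\infty\phi(x_t)-\pi_I(\phi)|$ is finite almost surely. Hence
$$\sum_{t<T}\big(\phi(x_t)-\pi_I(\phi)\big)=\sum_{t<T}\big(\psi(x_{t+1})-P\psi(x_t)\big)+O(1)\quad\text{almost surely}.$$
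The sum on the right is a martingale with bounded increments. This proves part 2, which extends to continuous functions by density. Apply that extension to $P(\psi^2)-(P\psi)^2$, and then use (F6), to obtain part 3. ∎

### C.7 Proof of Theorem 3

Let $\mathcal H_0$ be $\mathcal H$ modulo constants, and let $1-g$ be the spectral radius of $P$ on $\mathcal H_0$. Fix a stationary law $\pi$. Eigenvectors in $\mathcal H_0$ are represented by eigenfunctions with $\pi(h)=0$.

*Step 1: the gap and the relaxation time.* Mollifying a 1-Lipschitz function at scale $\varsigma\le1$ gives
$$\mathsf d(t)\le C\varsigma+C\gamma^{-1}\varsigma^{-s}\|P^t\|_{\mathcal H_0}.\tag{5}$$
Thus $\rho_\gamma\le(1-g)^{1/(s+1)}$.

Conversely, a nonconstant eigenfunction is Hölder with exponent $\gamma^2$, so its eigenvalue satisfies $|z|\le\rho_\gamma^{\gamma^2}$. Together with Theorem 1(c), these bounds give
$$c\,g\le1/t_{\rm rel}\le C\gamma^{-2}g.\tag{6}$$

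*Step 2: from hitting to the gap.* Assume $t_{\rm hit}(\delta)<\infty$ for some $\delta\le\delta_\eta$. We claim that
$$g\ge\gamma^9\,\Gamma^{-2}/t_{\rm hit}(\delta).\tag{7}$$
We may assume $g<\gamma^4$. There is then an eigenfunction $h$ with $|z|=1-g$ and $\pi(h)=0$. Normalize it so that $\|h\|_\infty=1$ and $u=\mathrm{Re}\,h$ has maximum $1$. Then $\min u\le0$, and Lemma C.6 gives
$$|Pu-u|\le b:=\gamma^{-6}\Gamma g .$$

Choose a ball $B$ of radius $\delta$ with $\sup_x\mathbb E_x\tau_B\le H:=2t_{\rm hit}(\delta)$. Start the chain at a maximizer of $u$. Optional stopping gives
$$\mathbb E\big[1-u(x_{\tau_B+l})\big]\le b(H+\ell)\qquad(0\le l\le\ell).$$
Sum over $l$, and put $b'=\Gamma(\ell+1)(H+\ell)b$. Some $y\in B\cap D$ then satisfies $u(f_wy)\ge1-b'$ for every $|w|\le\ell$. Starting at a minimizer gives in the same way a point $y'\in B\cap D$ with $u(f_wy')\le b'$ for every $|w|\le\ell$.

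Lemma 2 and (4) now imply $1-2b'\le3\gamma$, which proves (7). By (6), and after rescaling $\eta$, we obtain $t_{\rm rel}\le e^{\eta/\gamma}t_{\rm hit}(\delta)$.

*Step 3: from the gap to mixing.* Assume $g>0$. By Theorem 1, on $\mathcal H_0$ we have $\|P^t\|\le\gamma^{-C}$ for all $t$. Also $P^{t_0}=B_0+B_1$, where $\|B_0\|\le1/8$ and both the rank and the norm of $B_1$ are at most $\gamma^{-C}$. Put
$$\Xi(z)=\det\big(1-(z-B_0)^{-1}B_1\big).$$
As a function of $\zeta=1/z$, this is holomorphic on $|\zeta|\le4$ and equals $1$ at $\zeta=0$. By (F3), $\log|\Xi|\le\gamma^{-C}$ there. Its zeros are eigenvalues of $P^{t_0}$, so they satisfy $|z|\le1-g$.

Jensen's formula bounds the number of zeros in $|\zeta|\le3$ by $\gamma^{-C}$. Divide by their Blaschke factors and apply Harnack's inequality. On the circle $|z|=1-g/2$, each factor has modulus at least $cg$, so
$$\log|\Xi(z)|\ge-\gamma^{-C}\log(2/g).$$
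By (F3), the resolvent of $P^{t_0}$ on this circle has norm at most $\exp(\gamma^{-C}\log(2/g))$. Cauchy's formula gives
$$\|P^t\|_{\mathcal H_0}\le\exp\Big(\gamma^{-C}\log\frac2g-\frac{gt}{2t_0}\Big).$$
Use (5) with $\varsigma=c\varepsilon$, and then (6), to obtain the bound on $t_{\rm mix}(\varepsilon)$.

*Step 4: from mixing to hitting.* Let $t=t_{\rm mix}<\infty$. Some ball $B(z,\delta/2)$ has mass at least $c\delta^d$ under $P^t(x^*,\cdot)$. Since $\mathsf d(t)\le\gamma$, every $x\in D$ satisfies
$$P^t(x,B(z,\delta))\ge c\delta^d-2\gamma/\delta .$$
For small $\gamma$, repeated trials give $t_{\rm hit}(\delta)\le C_\delta t$. ∎

### C.8 Proof of Theorem 4

Put $\bar\gamma=\alpha\gamma$. On bounded time intervals, the iterates are within $O(\gamma)$ of the controlled path driven by the control in (F4). That path is a continuous function of its starting point and of $\int_0^\cdot\theta$, and both range over compact sets. Thus (F4) gives large deviation bounds uniformly in the starting point.

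*Step 1: costs near a class.* By nondegeneracy of the covariance, any velocity within a small distance $\varsigma$ of $-V(x)$ is produced by a control with $|\theta-p|\le C\varsigma$. We can therefore move the endpoints of a unit-time orbit segment slightly, at a cost that tends to zero with the displacement. This also shows that $Q$ vanishes on each $\omega$-limit set.

Fix $\eta>0$. Choose $\delta$ small enough for Theorem 3, and so small that the closed $2\delta$-neighborhoods of the classes are disjoint subsets of $D$, with $Q\le\eta$ within each. Let $O_i$ be the $\delta$-neighborhood of $\mathcal K_i$, let $O=\bigcup_iO_i$, and fix $z_i\in\mathcal K_i$.

By compactness and the lower bound in (F4), there is $T$ such that, whenever $Q_{ij}<\infty$ and $x\in O_i$,
$$\mathbb P_x\big(\tau_{B(z_j,\delta)}\le T/\bar\gamma\big)\ge e^{-(Q_{ij}+3\eta)/\bar\gamma}.\tag{8}$$
Every mean orbit from $D$ comes within $\delta/2$ of a class by some uniform time $T_1$. The upper bound in (F4) and the Markov property give
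$$\sup_{x\in D}\mathbb P_x(\tau_O>kT_1/\bar\gamma)\le e^{-ck/\bar\gamma}.\tag{9}$$

*Step 2: an embedded chain.* Wait for an independent uniform time in $\{1,\dots,\lceil T/\bar\gamma\rceil\}$. Then continue until the chain is in $O$, and record its position. Repeating this defines a Markov chain on $O$, with kernel $\tilde P$.

For any fixed $M$, all $x\in O_i$ and $j\ne i$,
$$e^{-(Q_{ij}+4\eta)/\bar\gamma}\le\tilde P(x,O_j)\le e^{-(\min(Q_{ij},M)-4\eta)/\bar\gamma}.\tag{10}$$
The lower bound follows from (8). For the upper bound, (9) reduces the event to a bounded time horizon, up to probability $e^{-M/\bar\gamma}$. On that horizon, every path between the two $2\delta$-neighborhoods costs at least $Q_{ij}-2\eta$, so (F4) applies.

Let $H_i=\sup_{x\in D}\mathbb E_x\tau_{O_i}$, and let $\tilde H_i$ be the worst-case mean entrance time of the embedded chain into $O_i$. By (9), one embedded step takes at most $C/\gamma$ steps on average. Conversely, each visit to $O_i$ is recorded with conditional probability at least $c\gamma$. Therefore
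$$H_i\le C\gamma^{-1}(1+\tilde H_i),\qquad\tilde H_i\le C\gamma^{-1}H_i .$$

*Step 3: the forest formula.* Suppose $F(\{i\})<\infty$. Take $M$ much larger than $F(\{i\})$ and all finite $Q_{kl}$. Modify $\tilde P$ by adding a jump to each $O_j$ with probability $e^{-M/\bar\gamma}$. By (10), we can apply (F5) with $p_{kl}=e^{-\min(Q_{kl},M)/\bar\gamma}$ and $a=e^{5\eta/\bar\gamma}$. The truncation at $M$ does not change $F(\{i\})$ or any $F(\{i,j\})$.

The modified entrance time is exponentially smaller than $e^{M/\bar\gamma}$. On that time scale, the original and modified chains can be coupled to agree with probability tending to one. Markov's inequality and repeated trials show that their worst-case mean entrance times agree within a constant factor. Hence, for small $\gamma$,
$$|\bar\gamma\log H_i-E_i|\le C_N\eta.\tag{11}$$
For $N=1$, this follows directly from (9).

If $F(\{i\})=\infty$, then $Q_{ji}=\infty$ for some $j$. The set $\{k:Q_{jk}<\infty\}$ excludes $i$, and every transition out of it has infinite cost. Since $M$ is arbitrary in (10), we get $\bar\gamma\log H_i\to\infty$.

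*Step 4: conclusion.* Put $H=\min_iH_i$. Applying (8) with $j=i$ gives
$$t_{\rm hit}(\delta)\le e^{3\eta/\bar\gamma}(H+T/\bar\gamma).$$
For $\delta'$ small enough, and for any ball of radius $\delta'$, there is one set $O_i$ that the chain reaches from every point of the ball within $T_1/\bar\gamma$ steps, with probability at least $1/2$. Thus
$$H\le C\big(t_{\rm hit}(\delta')+1/\gamma\big).$$
Combine these bounds with Step 3 and Theorem 3, and let $\eta\to0$. ∎

## Appendix D. Omitted Proofs of Section 5

**Proof of Proposition 1.** The differences $q_i-q_n$, for $i<n$, are free coordinates on the parameter space. Let $Y$ and $Y'$ be the perturbed versions of $V_1-V_n$ and $V_2-V_n$. For almost every parameter they have no common zero, by parametric transversality, since this imposes $2d$ equations on $d$ unknowns.

Fix $Y$, a point $x$ with $Y(x)\ne0$, and a unit vector $\xi$. Put $q'=q_2-q_n$ and $Z_k=\mathrm{ad}_Y^kY'$. Up to terms involving only lower derivatives of $q'$,
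$$Z_k(x)=\pm\mathbb J\,\nabla^{k+1}q'[Y,\dots,Y,\cdot\,],\qquad\nabla Z_k(x)^\top\xi=\pm\nabla^{k+2}q'[Y,\dots,Y,\mathbb J^\top\xi,\cdot\,].$$
Contracting a symmetric tensor with nonzero vectors in all but one slot is a surjection onto $\mathbb R^d$. Indeed, its transpose is multiplication by a nonzero element of the symmetric algebra, which is injective.

Take the $4d$ values $k=8d-1,8d+1,\dots,16d-3$. These brackets lie in $\mathcal Z_{8d}$. The derivative orders displayed above are distinct and at most $16d$. By triangularity, the affine map from $q'$ to the $2d\times4d$ matrix with columns $(Z_k,\nabla Z_k^\top\xi)$ is onto.

Matrices of rank less than $2d$ form a finite union of manifolds of codimension at least $2d+1$. The pair $(x,\xi)$ has dimension $2d-1$. Parametric transversality therefore gives the spanning condition on $\{Y\ne0\}$ for almost every $q'$. Exchange $Y$ and $Y'$ and apply Fubini's theorem.

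If $n\ge4d$, use the $n-1$ differences themselves as columns. They can be varied independently, and rank deficiency has codimension $n-2d>2d-1$. ∎

**Proof of Corollary 1.** Fix a small ball about the given point. By compactness, finitely many controls steer all points of $D$ into this ball. They have bounded duration and finite cost. By (F4) and repeated trials, $t_{\rm hit}(\delta)\le e^{C/\gamma}$. Theorem 3 gives the mixing bound and $\mathsf d(t)\to0$, which implies uniqueness. ∎

**Proof of Corollary 2.** In the first case $F(\{1\})=0$, so $E=0$.

In the second case $F(\{1,2\})=0$. The triangle inequality for $Q$ gives $F(\{1\})=Q_{21}$ and $F(\{2\})=Q_{12}$. Hence $E_1=Q_{21}$ and $E_2=Q_{12}$. If $Q_{kj}=0$, then (8) and (11) give $E_j\le E_k$. The minimum defining $E$ is therefore attained at $1$ or $2$. ∎

**Proof of Proposition 2.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\psi(z)=(|z|^2-1)/(|z|^2+1)$. Start with three equally likely samples,
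$$V_1(z)=(\psi(z)+1)z,\qquad V_2(z)=(\psi(z)-1)z,\qquad V_3(z)=-10\mathrm iz .$$
Cut off the differences $V_i-V$ outside a large ball. Let $\chi$ be a bounded smooth function that vanishes exactly on the annulus $1/2\le|z|\le2$. Replace each $V_i$ by the four samples $V_i\pm\chi$ and $V_i\pm\mathrm i\chi$.

Assumption 1 holds, and the covariance is positive definite everywhere. The limit sets of the mean flow are the repelling origin and the attracting unit circle. The origin reaches the circle at zero cost. Hence Assumption 3 holds and $E=0$.

Choose $\gamma$ with $\arctan(10\gamma)=2\pi/k$ for a large integer $k$. In the annulus, each step changes $\arg z$ by $0$ or $2\pi/k$. Runs started at $1$ and at $e^{\mathrm i\pi/k}$ therefore remain at distance at least $2\gamma$, under any coupling, until one of them leaves the annulus.

The time-one mean flow maps a smaller closed annulus about the unit circle into its interior. By (F4) and a union bound, neither run leaves the larger annulus within $e^{c/\gamma}$ steps, with probability tending to one. Thus $\mathsf d(t)>\gamma$ throughout that period. ∎
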